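# Key Derivation Beyond the von Neumann–Elias Bound via the Collision Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a key can be derived from $n$ iid samples when their entropy must be assessed from the samples themselves. The classical theory of von Neumann and Elias limits exactly uniform keys to length $\log n!$. We show that an error $\delta$ raises the limit to $n\log\frac{n^2}{2\log(1/\delta)}+o(n)$, which is up to twice as much. If the source may change after every second sample, the gain is unbounded.

More generally, we give a formula for the optimal key length on every distribution, exact up to $o(1)$ bits per sample. A weighted collision estimator attains it without a seed. When the distribution is unknown, a single polynomial-time extractor matches every secure competitor on almost all labellings of every iid source.

**Keywords:** Key Derivation, Collision Estimation, Randomness Extraction, Birthday Paradox

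## 1 Introduction

### 1.1 Key Derivation from Untrusted Sources

A main reason to estimate the collision probability $Q=\sum_x p_x^2$ of a distribution $p$ with high confidence, as Skórski does in [20], is to decide how much key material a source can safely supply. We study that decision directly.

The sample $\mathbf X=(X_1,\dots,X_n)$ consists of symbols from $\mathcal X=\{0,1\}^d$. It is divided into blocks of length $b\ge2$, where $b$ divides $n$. A *source* is any law $P$ under which the blocks are independent and the samples within each block are iid. Thus $b=n$ gives the iid sources, while $b=2$ gives the drifting sources tolerated by von Neumann's procedure [23].

An *extractor* maps $\mathbf X$, and possibly an independent public seed $\omega$, to a bit string $K$ of variable length. It is *$\delta$-secure* if
$$
d_{\mathrm{TV}}\big((\omega,K),(\omega,U)\big)\le\delta\qquad\text{for every source},
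$$
where $U$ is a fresh uniform string of the same length as $K$. Nothing is promised about entropy, so on a poor source the extractor must return a short key.

Logarithms are natural, and $|K|$ is the length of $K$ in nats. We write
$$
t=\log(1/\delta),\qquad N=n(b-1)/2,\qquad \tau=t/N .
$$
Here $N$ is the number of pairs of positions that share a block.

For $\delta=0$ only the order of the samples within blocks can be used. The key then has length at most $(n/b)\log b!$, however rich the source is (Proposition 9). We ask what is possible for $\delta>0$.

### 1.2 Our Contribution

Asymptotic statements refer to $n\to\infty$ with
$$
t\to\infty,\qquad t\le n/\log^3n,\qquad d\le n^{O(1)} .
$$
The $o(\cdot)$ terms are uniform in $b$, in the distribution and in the extractor. For $X\sim p$ and $\theta>0$ put
$$
h(\theta)=\mathbf E\log\frac1{p_X+\theta},\qquad J(\theta)=\mathbf E\Big[\theta-p_X\log\Big(1+\frac\theta{p_X}\Big)\Big].
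$$
Let $\theta_*$ be the unique solution of $J(\theta_*)=\tau$, and define
$$
C(p)=h(\theta_*)=\sum_xp_x\log\frac1{p_x+\theta_*}.
$$

**Theorem 1 (Key Capacity).** *Let $X_1,\dots,X_n$ be iid from $p$.*

*(a) Every $\delta$-secure extractor, seeded or not, has $|K|\le nC(p)+o(n)$ with probability $1-o(1)$.*

*(b) Some deterministic $\delta$-secure extractor has $|K|\ge nC(p)-o(n)$ with probability $1-o(1)$. It runs in polynomial time, given $\theta_*$ and the values $p_{X_i}$.*

In (b), the distribution $p$ serves only as a model for tuning. If the model is wrong, the key may be shorter but it remains secure.

**Remark 2 (Intuition: where entropy is cut off).** We have
$$
0\le \mathbf E\min\Big(\log\frac1{p_X},\ \log\frac Nt\Big)-C(p)\le1+\log2. \tag{1}
$$
Exact extractors obtain at most $\mathbf E\min(\log(1/p_X),\log b)$ per sample. Allowing an error moves the cutoff from the block length to the number of comparable pairs divided by $t$.

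Part (b) rests on a non-asymptotic inequality. For a weight $w:\mathcal X\to[0,\infty]$, define the weighted collision estimator
$$
\tilde Q_w=\frac1N\sum_{i<j\text{ in one block}}w(X_i)\,\mathbb I(X_i=X_j).
$$

**Theorem 3 (Collision Certificate).** *Let $r:\mathcal X\to[0,\infty)$, let $u\ge0$, and let $\theta\in(0,1]$ satisfy $4b\theta\log(e/\theta)\le1$. Put $w=\log(1+\theta/r)$ and*
$$
\ell(\mathbf X)=\sum_{i=1}^n\log\frac1{r(X_i)+\theta}+n\Big(1-16b\theta-\frac{\tilde Q_w+u/N}{\theta}\Big). \tag{2}
$$
*Then every source $P$ satisfies $\Pr[\log(1/P(\mathbf X))<\ell(\mathbf X)]\le e^{-u}$.*

Without a model, the names of the symbols carry no prior information. We express this by letting competitors see the source under a random renaming. They may still be designed for its multiset of probabilities.

**Theorem 4 (Optimal Extraction without a Model).** *Consider iid sources, and let $t\ge\log^7n$. There is one deterministic, polynomial-time, $\delta$-secure extractor, reading $X_1,\dots,X_n$ and $\lceil n/\log n\rceil$ further samples, whose key $K^*$ has the following property. For every distribution $p$, every $\delta$-secure extractor $E$ on $n$ samples, and a uniformly random permutation $\Pi$ of $\mathcal X$,*
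$$
|K^*|\ge|E(\Pi X_1,\dots,\Pi X_n)|-o(n)\qquad\text{with probability }1-o(1).
$$

#### 1.2.1 Related Work

Exact extraction is due to von Neumann [23], Elias [7] and Peres [16]. Optimal versions for dice and for finite-memory sources appear in [15, 19]. Approximate extraction is studied for known sources in [22], and universally at a prescribed rate in [11, 18]. For iid samples on a fixed alphabet, Elias's method already reaches the Shannon rate. The gap found here arises for large alphabets or short blocks. We know of no earlier determination of the optimal key length in these regimes.

Testing a source before hashing it is standard in certified quantum randomness [17]. The moment condition behind Theorem 3 is that of the *probability estimation factors* of Zhang, Knill and Bierhorst [24]. Our contribution is to construct such a factor from collisions and to prove that no method does better.

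Collision counting entered distribution testing with Goldreich and Ron [9]. The scale $\sqrt{m\log(1/\delta)}$ for testing on $m$ symbols is known from [12, 6], and weighted coincidence tests appear in [12]. Testing with two samples from each of many distributions is studied in [8].

The bounds of [20], extended to higher orders in [21], estimate $Q$ from $O(t/\sqrt Q)$ samples. They can therefore certify about $\min(\log(1/Q),2\log(n/t))$ nats per sample. This can already exceed $\log n$. It falls short of (1) in its dependence on $t$ and in measuring collision entropy in place of Shannon entropy.

Theorem 4 borrows profile counting from [1], and convex relaxation and rounding from work on profile maximum likelihood [4, 2].

#### 1.2.2 Outline of Techniques

**Tilting and Negative Dependence.** The inequality $\log z\le z-1$ gives $H(q)\ge\mathbf E_q\log(1/r)+1-\sum_xq_x^2/r(x)$. The last sum is a weighted collision probability, and (2) is a regularized empirical form of this bound. To prove Theorem 3 we absorb a small power of the unknown probabilities into the sampling law. As in [20], negative dependence then separates the bins. Only the lower tail of the collision count matters, so its heavy upper tail costs nothing.

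**Random Thinning.** For the converse we delete light symbols at random and raise each survivor from $p_x$ to $p_x+\theta$. This lowers the entropy to about $h(\theta)$. The change goes unnoticed with probability about $e^{-NJ(\theta)}$, which explains the equation for $\theta_*$.

**Pilot Sample and Convex Program.** A short pilot sample removes the frequent symbols. What remains is described by polylogarithmically many collision counts. A convex program finds the smallest entropy that could plausibly have produced them.

### 1.3 Applications

#### 1.3.1 Application to von Neumann's Problem

With a constant model $r$, formula (2) involves only the ordinary collision estimator. In Listing 1, `grid` consists of the pairs $(r,\theta)$ of multiples of $n^{-4}$ in $(0,1]$ with $4b\theta\log(e/\theta)\le1$.

```
def derive_key(x, delta):
  c = fraction of the N within-block pairs that collide
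  u = log(2 n^8 / delta)
  rate = max over (r, theta) in grid of
     1 - log(r+theta) - 16 b theta - (c log(1+theta/r) + u/N)/theta
  return seedless_hash(x, n * rate)        /* Lemma 12 */
```
*Listing 1. Key derivation from the collision count.*

**Corollary 5 (Keys from the Plain Collision Estimator).** *Let $t\ge\log^2n$. Listing 1 is $\delta$-secure. On iid samples with collision probability $Q$ it yields, with probability $1-o(1)$,*
$$
|K|\ge n\log\frac1{(1+y)Q}-o(n),\qquad\text{where } y>0,\quad y-\log(1+y)=\tau/Q .
$$
*This is optimal when $p$ is uniform on a set. If $Q=o(\tau)$, the length is*
$$
n\log\frac{n(b-1)}{2\log(1/\delta)}+o(n),
$$
*and this is the largest length attainable on any distribution.*

For $b=n$ and $t=n^{o(1)}$, this is $(2-o(1))\log n!$. For $b=2$ it is $\log(n/2t)$ nats per sample, against von Neumann's half a bit.

**Remark 6 (Concrete Numbers).** Take $2^{20}$ distinct samples and $\delta=2^{-128}$. With $r=0$, $u=\log(2/\delta)$ and $\theta=u/N$, Theorem 3 certifies $32.5$ bits per sample for $b=n$ and $12.5$ bits for $b=2$. Exact extraction allows at most $18.6$ and $0.5$ bits respectively.

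#### 1.3.2 Application to Entropy Assessment

**Corollary 7 (Square-Root Law).** *If $p$ has at most $m$ atoms, then $H(p)-2\sqrt{m\tau}\le C(p)\le H(p)$. Hence the full Shannon entropy can be extracted, up to $o(1)$ per sample, once $mt=o(N)$. For the uniform distribution on $m$ atoms this condition is also necessary.*

For iid sources the condition reads $n\gg\sqrt{m\log(1/\delta)}$. Exact extractors need $n\ge(1-o(1))m$ on the uniform distribution.

**Remark 8 (A Model Helps).** Let $b=n$ and $t=\log^7n$. Let $p$ spread half of its mass evenly over $\lceil n^{1.6}\rceil$ symbols and the other half over $n^3$ further symbols. To first order, exact extractors get at most $\log n$ per sample. The best rate without a model is $1.6\log n$, and the capacity is $1.8\log n$. So Theorems 1 and 4 have different benchmarks.

### 1.4 Organization

Section 2 collects the tools. Section 3 derives the applications from the theorems, which are proved in Section 4. Section 5 concludes.

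## 2 Preliminaries

We write $S_x$ for the number of occurrences of $x$ in the block under consideration. The *profile* of a sequence lists, for each $j\ge1$, how many symbols occur exactly $j$ times. We call $\log(1/P(\mathbf X))$ the *surprise* of the sample.

### 2.1 Exact Extractors

**Proposition 9 (von Neumann–Elias Bound, cf. [7, 15, 19]).** *A deterministic $0$-secure extractor has $|K|\le(n/b)\log b!$. On iid samples from $p$ it has $\mathbf E|K|\le n\,\mathbf E\min(\log(1/p_X),\log b)$.*

*Proof.* Take two keys of equal length. The difference of their probabilities is a polynomial, homogeneous in each block distribution, and it vanishes identically. So the two keys have equally many preimages among the sequences with any given block histograms. Hence $e^{|K|}$ is at most the product over blocks of $b!/\prod_xS_x!$.

Each factor is at most $b!$, and also at most $\prod_i(b/S_{X_i})$. The second claim follows by Jensen's inequality, since
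$$
\mathbf E[b/S_{X_1}\mid X_1=x]=\frac{1-(1-p_x)^b}{p_x}\le\min(1/p_x,b).\qquad\blacksquare
$$

### 2.2 Keys and Certificates

**Lemma 10 (Keys Are Bounded by the Surprise).** *For every $\delta$-secure extractor and every source, $\Pr[\,|K|>\log(1/P(\mathbf X))+t\,]\le2\delta$.*

*Proof.* The event implies that $K$ lies in $T_\omega=\{k:\Pr[K=k\mid\omega]>e^{t-|k|}\}$. This set contains at most a fraction $e^{-t}$ of the strings of each length. So $\Pr[U\in T_\omega]\le\delta$, and security gives the claim. $\blacksquare$

For the opposite direction we use a weak form of a known construction.

**Proposition 11 (Seeded Extractors [10]).** *For $\nu\ge2$ and $0<\epsilon<1/2$ there is an integer $\sigma=O(\log\nu\cdot\log(\nu/\epsilon))$, with $\sigma\ge\log_2(1/\epsilon)$, such that the following holds. For each integer $\kappa\in(\sigma,\nu]$ there is a polynomial-time map $\{0,1\}^\nu\times\{0,1\}^\sigma\to\{0,1\}^{\kappa-\sigma}$. Its output is $\epsilon$-close to uniform whenever the first input has at least $\kappa$ bits of min-entropy and the second is uniform and independent.*

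We take $\nu$ to be the bit length of the whole sample, and $\epsilon=\delta/4\nu$. Then $\sigma=O(n/\log^2n)$.

Call a function $\ell$ a *certificate* if $\Pr[\log(1/P(\mathbf X))<\ell(\mathbf X)]\le\delta/2$ for every source. Call $p$ *degenerate* if $1-Q<12\sigma/n$.

**Lemma 12 (From Certificates to Keys).** *Fix at least $n/3$ disjoint pairs of positions, each inside a block. Let $\ell$ be a certificate that is unchanged by swapping the entries of any of these pairs. Then there is a deterministic $\delta$-secure extractor, polynomial-time given $\ell(\mathbf X)$, such that $|K|\ge\ell(\mathbf X)-o(n)$ with probability $1-o(1)$ on iid samples from any non-degenerate $p$.*

*Proof.* Put $\kappa=\min(\nu,\lfloor\ell/\log2\rfloor)$. Return the empty key if $\kappa\le3\sigma$, or if fewer than $\sigma$ pairs have unequal entries. Otherwise sort the first $\sigma$ unequal pairs, obtaining $\mathbf X'$, and use their original orientations as the seed. Apply Proposition 11 to $\mathbf X'$ with entropy parameter $\kappa-2\sigma$. This gives $\kappa-3\sigma$ bits.

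The $2^\sigma$ preimages of $\mathbf X'$ have the same probability and the same $\kappa$. So the seed is uniform given $\mathbf X'$. For $3\sigma<k\le\nu$, let $\mathcal A_k$ be the event that there are enough unequal pairs, $\kappa=k$, and $P(\mathbf X)\le2^{-k}$. This event is determined by $\mathbf X'$.

If $\Pr[\mathcal A_k]\ge\epsilon$, then given $\mathcal A_k$ each value of $\mathbf X'$ has probability at most $2^{\sigma-k}/\epsilon\le2^{2\sigma-k}$. The key is then $\epsilon$-close to uniform. The other events $\mathcal A_k$ have total probability at most $\nu\epsilon$. A nonempty key outside all the $\mathcal A_k$ requires the certificate to fail. The total error is thus at most $\epsilon+\nu\epsilon+\delta/2\le\delta$.

For non-degenerate $p$, the number of unequal pairs is binomial with mean at least $4\sigma$. It reaches $\sigma$ with probability $1-o(1)$. The surprise exceeds $\nu\log2+t$ with probability at most $\delta$. So with probability $1-o(1)$ the cap at $\nu$ costs at most $t$. $\blacksquare$

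Any lower bound on a certificate is again a certificate. It therefore suffices to evaluate $\ell$ from below, to within $1$, as a function of the histograms.

### 2.3 The Capacity Function

Put
$$
F(\theta)=h(\theta)+\frac{J(\theta)-\tau}{\theta},\qquad A=\min(t,\log n)^{1/4},\qquad \theta_0=\min(\theta_*,A\tau).
$$

**Proposition 13 (Variational Formula).** *The function $J$ is convex and increases from $0$ to $\infty$, with $J(\theta)\le\theta$. In particular $\theta_*\ge\tau$. Moreover $F'=(\tau-J)/\theta^2$, and*
$$
C(p)=\max_\theta F(\theta)\ge h(\theta)-\tau/\theta\quad\text{for all }\theta>0. \tag{3}
$$
*Finally, $F(\theta_0)\ge C(p)-1/A$ and $h(\theta_0)\le C(p)+1/A$, and (1) holds.*

*Proof.* We have $J'=\mathbf E[\theta/(p_X+\theta)]=-\theta h'$. This gives the properties of $J$ and the formula for $F'$. So $F$ is maximal at $\theta_*$, which proves (3).

The claims about $\theta_0$ are trivial if $\theta_0=\theta_*$. Otherwise $\tau/\theta_0=1/A$, and they follow from (3), from $J\ge0$, and from the monotonicity of $h$.

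The left inequality in (1) follows from $\theta_*\ge\tau$. The right one is (3) at $\theta=\tau$. $\blacksquare$

For $\tau/2\le\theta\le2A\tau$ and large $n$, the standing assumptions give
$$
\theta\ge t/n^2,\qquad t/2\le N\theta\le2At,\qquad b\theta\le8A/\log^3n. \tag{4}
$$
In particular Theorem 3 applies to every such $\theta$.

**Note 14 (Degenerate Distributions).** A degenerate $p$ has an atom of mass at least $Q\ge1-O(1/\log^2n)$. Then $\log(1/Q)=o(1)$, and $C(p)\le o(1)$ by (1). All our lower bounds on key length are trivial in this case; for Theorem 4 this uses Theorem 1(a). We may therefore ignore degenerate $p$ when applying Lemma 12.

### 2.4 Moments of Collision Counts

**Proposition 15 (Mean and Variance).** *On iid samples from $p$, we have $\mathbf E\tilde Q_w=\sum_xp_x^2w(x)$ and*
$$
\mathbf{Var}[N\tilde Q_w]\le N\sum_xp_x^2w(x)^2+2bN\sum_xp_x^3w(x)^2 .
$$
*If $w(x)\le\log(1+\theta/p_x)$ for all $x$, this is at most $N\theta(1+2b\theta)$.*

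*Proof.* Disjoint pairs of positions contribute independent terms. Each pair meets $2(b-2)$ others, and each such covariance is at most $\sum_xp_x^3w(x)^2$. For the last claim use $\log(1+z)\le\min(z,\sqrt z)$. $\blacksquare$

## 3 Applications

*Proof of Corollary 5.* By Theorem 3 and a union bound over the grid, $n\cdot\texttt{rate}$ is a certificate. Security follows from Lemma 12.

Proposition 13 remains true, with the same proof, when $p_X$ is replaced by the constant $Q$. For these versions of $h,J,F$ we have $\theta_*=yQ$ and $\max F=-\log((1+y)Q)$. Round $(Q,\theta_0)$ up to a grid point $(r,\theta)$.

We have $|\theta F'|\le1$ for $\theta\ge\tau$, and $u=(1+o(1))t$. So the mean of (2) at this grid point is at least $nF(\theta_0)-o(n)=n\max F-o(n)$.

Next, $w\le\log(1+\theta/Q)$ and $\sum_xp_x^3\le Q^{3/2}$. Using also $\log(1+z)\le z^{3/4}$, Proposition 15 and (4) give
$$
\mathbf{Var}[\tilde Q_w/\theta]\le\frac{N\theta+2bN\theta^{3/2}}{(N\theta)^2}=O(t^{-1/2}).
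$$
Chebyshev's inequality and Lemma 12 yield the stated length.

If $p$ is uniform on a set, then $p_X=Q$ and this length is $nC(p)-o(n)$. If $Q=o(\tau)$, then $(1+y)Q\sim\tau$, while (1) gives $C\le\log(1/\tau)$ for every distribution. Both optimality claims now follow from Theorem 1(a). $\blacksquare$

*Proof of Corollary 7.* We have $0\le H(p)-h(\theta)=\sum_xp_x\log(1+\theta/p_x)\le m\theta$. Apply (3) with $\theta=\sqrt{\tau/m}$. For uniform $p$ the loss $H(p)-C(p)$ equals $\log(1+y)$, where $y-\log(1+y)=m\tau$. It tends to zero only if $m\tau$ does. $\blacksquare$

*Proof of Remark 8.* The first and third rates follow from Proposition 9 and (1). Corollary 5 attains the second.

For the matching bound, compare $p$ with the uniform distribution on $\lceil1/Q\rceil$ symbols. Under both, a triple collision has probability $O(n^{-0.2})$. Under both, the Chen–Stein bound [3] puts the number of colliding pairs within total variation $O(n\max_xp_x)=o(1)$ of the Poisson law with the same mean. The two means differ by $o(1)$. Hence the laws of the profiles are $o(1)$-close.

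A randomly renamed iid sample is uniform given its profile. So the key lengths on the two sources are also $o(1)$-close in law. Apply Theorem 1(a) to the uniform source. $\blacksquare$

## 4 Proof of Main Results

### 4.1 Collisions in a Single Bin

The following is Janson's argument [13], specialized to one bin.

**Lemma 16 (Laplace Transform of a Bin).** *Let $S\sim\mathsf{Binom}(b,\rho)$, $w\in[0,\infty]$ and $a=1-e^{-w}$. Then*
$$
\log\mathbf Ee^{-w\binom S2}\le-\binom b2\frac{a\rho^2}{1+2ba\rho}.
$$

*Proof.* Put $\psi(v)=\mathbf Ee^{-v\binom S2}$ and $D=1+2b\rho$, and let $S'\sim\mathsf{Binom}(b-2,\rho)$. Then
$$
-\psi'(v)=\binom b2\rho^2\,\mathbf E\Big[e^{-v\binom{S'}2}e^{-v(2S'+1)}\Big]\ge\binom b2\rho^2\,\psi(v)\,e^{-vD}.
$$
Indeed, both factors are non-increasing in $S'$, so they are positively correlated. The first has mean at least $\psi(v)$. The second has mean at least $e^{-vD}$, by Jensen's inequality.

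Integrating gives $-\log\psi(w)\ge\binom b2\rho^2(1-(1-a)^D)/D$. Conclude with $(1-a)^D\le(1-a)/(1+(D-1)a)$. $\blacksquare$

### 4.2 Tilting and Negative Dependence

*Proof of Theorem 3.* Put
$$
s=(b-1)\theta/2=N\theta/n,\qquad\beta=2b\theta,\qquad v_x=\frac{e^{1-8\beta}}{r(x)+\theta}.
$$
Then $s\ell=s\sum_i\log v_{X_i}-N\tilde Q_w-u$. By Markov's inequality it suffices to prove $\mathbf E[P(\mathbf X)^se^{s\ell}]\le e^{-u}$. The blocks are independent, so we need only show, for one block drawn from an arbitrary $q$, that
$$
\Psi:=\mathbf E_q\Big[\prod_{i=1}^b(q_{X_i}v_{X_i})^s\prod_xe^{-w(x)\binom{S_x}2}\Big]\le1 .
$$

Define the distribution $\rho_x=q_x(q_xv_x)^s/G$, where $G$ is the normalizing constant. Then
$$
\Psi=G^b\,\mathbf E_\rho\prod_xe^{-w(x)\binom{S_x}2},\qquad
\log G=s\sum_x\rho_x\log(\rho_xv_x)-(1+s)\,\mathrm{KL}(\rho\|q).
$$
Multinomial counts are negatively associated [14]. So the mean of a product of non-negative, non-increasing functions of distinct counts is at most the product of their means.

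Apply Lemma 16 with $a=\theta/(r(x)+\theta)$, and write $y_x=\rho_x/(r(x)+\theta)\le1/\theta$. Since $\binom b2\theta=bs$, we obtain
$$
\log\Psi\le bs\sum_x\rho_x\Big(1+\log y_x-\frac{y_x}{1+\beta y_x}-8\beta\Big).
$$
Every bracket is non-positive. To see this, write $z=y/(1+\beta y)$ and consider three cases.

- If $y\le8$, then $1+\log y-z\le\log(y/z)\le\beta y\le8\beta$.
- If $8\le y\le1/\beta$, then $z\ge y/2\ge1+\log y$.
- If $1/\beta\le y\le1/\theta$, then $z\ge1/(2\beta)\ge\log(e/\theta)\ge1+\log y$. $\blacksquare$

### 4.3 Attaining the Capacity

*Proof of Theorem 1(b).* Use (2) with $r=p$, $\theta=\theta_0$ and $u=t+\log2$. By Theorem 3 this is a certificate. By Propositions 13 and 15 and by (4),
$$
\mathbf E\ell/n=F(\theta_0)-16b\theta_0-\frac{\log2}{N\theta_0}\ge C(p)-o(1).
$$
The first sum in (2) has independent terms of size $O(\log n)$. The variance of $\tilde Q_w/\theta_0$ is $O(1/t)$. Hence $\ell\ge nC(p)-o(n)$ with probability $1-o(1)$, and Lemma 12 finishes the proof. $\blacksquare$

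### 4.4 The Converse by Random Thinning

Set $\theta=(1-1/A)\theta_0$. By Proposition 13,
$$
NJ(\theta)\le t-t/A,\qquad h(\theta)\le C(p)+o(1). \tag{5}
$$
We work on the support of $p$. Call $x$ *light* if $p_x\le A\theta$, and let $\mu$ be the total mass of the light symbols. Put $\theta_x=\theta$ for light $x$ and $\theta_x=0$ otherwise. Let $w(x)=\log(1+\theta_x/p_x)$.

#### 4.4.1 Thinning One Block

Take independent $\xi_x\sim\mathsf{Bern}(p_x/(p_x+\theta_x))$ and define
$$
W=\sum_x(p_x+\theta_x)\xi_x,\qquad q^\xi_x=\frac{(p_x+\theta_x)\xi_x}W,\qquad G_i=\mathbf EW^i .
$$
A *thinned block* is generated in two steps. First draw $\xi$ from its law reweighted by $W^b/G_b$. Then draw $b$ iid samples from $q^\xi$. The reweighting cancels the normalization of $q^\xi$.

**Lemma 17 (Thinned Blocks).**

*(i) The density of a thinned block with respect to $p^{\otimes b}$ is $G_b^{-1}\exp\big(\sum_xw(x)(S_x-1)_+\big)$.*

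*(ii) Given the samples, the mean of $(\log W)_+$ is at most $b\theta+\sqrt\theta$.*

*(iii) $\log G_b\le\binom b2\theta(\mu+b\theta)$.*

*Proof.* The joint probability of $\xi$ and the samples is
$$
G_b^{-1}\Pr[\xi]\prod_{i=1}^b(p_{x_i}+\theta_{x_i})\xi_{x_i},
$$
where $\Pr[\xi]$ is the original product law. Summing over $\xi$ gives (i).

Given the samples, $\xi_x=1$ on the observed symbols, and the other $\xi_x$ keep their original independent laws. Let $D$ be the number of distinct light symbols observed. Then $W$ has conditional mean $1+\theta D$ and conditional variance at most $\sum_xp_x\theta_x\le\theta$. Since $(\log W)_+\le(W-1)_+$, this gives (ii).

For (iii), let $D_i$ be the mean of $D$ in a thinned block of length $i\le b$. Summing the joint weights over the last sample gives $G_i=G_{i-1}(1+\theta D_{i-1})$. Summing only over light symbols shows that the last sample is light with probability
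$$
\frac{\mu+\theta D_{i-1}}{1+\theta D_{i-1}}\le\mu+b\theta .
$$
By exchangeability, $D_i\le i(\mu+b\theta)$. Now use $\log G_b\le\theta\sum_{i<b}D_i$. $\blacksquare$

#### 4.4.2 Change of Measure

*Proof of Theorem 1(a).* Let $\mathbb M$ be the experiment in which all blocks are thinned independently. Given all the variables $\xi$, the sample comes from a source $P_\xi$. By Lemma 10, the event
$$
\mathcal B=\{|K|>\log(1/P_\xi(\mathbf X))+t\}
$$
has $\mathbb M(\mathcal B)\le2e^{-t}$.

Let $\mathbb P$ be the experiment in which $\mathbf X$ is iid from $p$, and $\xi$ is then drawn from its conditional law under $\mathbb M$. The density $R=d\mathbb M/d\mathbb P$ is the product of the densities in Lemma 17(i). Since $(j-1)_+\ge\binom j2-\binom j3$,
$$
\log R\ge N\tilde Q_w-N\theta\mu-Nb\theta^2-T,\qquad T=\sum_{\text{blocks}}\sum_xw(x)\binom{S_x}3 .
$$
Every symbol contributes a non-negative amount to $J$. So (5) gives
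$$
\mathbf E_{\mathbb P}[N\tilde Q_w]-N\theta\mu=-N\sum_{x\text{ light}}p_x\big(\theta-p_xw(x)\big)\ge-t+t/A .
$$

By Proposition 15 and (4), the standard deviation of $N\tilde Q_w$ is $O(\sqrt{At})$. Also
$$
Nb\theta^2+\mathbf E_{\mathbb P}T\le Nb\theta^2+Nb\sum_xp_x^3w(x)\le(1+A)Nb\theta^2=O(A^3t/\log^3n).
$$
Both quantities are $o(t/A)$. Therefore $\log R\ge-t+t/(2A)$ with $\mathbb P$-probability $1-o(1)$, and
$$
\mathbb P(\mathcal B)\le o(1)+e^{t-t/(2A)}\,\mathbb M(\mathcal B)=o(1).
$$

It remains to bound the surprise. A symbol that is not light has $\log(1+\theta/p_x)\le1/A$. Hence
$$
\log\frac1{P_\xi(\mathbf X)}\le\sum_i\log\frac1{p_{X_i}+\theta}+\frac nA+b\sum_{\text{blocks}}(\log W)_+ .
$$
With $\mathbb P$-probability $1-o(1)$, the first sum is $nh(\theta)+o(n)$ by Chebyshev's inequality. The last term is $o(n)$ with probability $1-o(1)$, by Lemma 17(ii) and Markov's inequality. Together with (5) and $t=o(n)$, this proves the claim. $\blacksquare$

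### 4.5 Extraction without a Model

From now on all sources are iid and $t\ge\log^7n$. We call the $n_0=\lceil n/\log n\rceil$ extra samples the *pilot*, and let $B$ be the set of their values.

Split the main sample $X_1,\dots,X_n$ into two sequences. The sequence $Z$ keeps the symbols in $B$ and replaces all others by a star. The sequence $Y$ lists the symbols that were replaced. Given the pilot and $Z$, the entries of $Y$ are iid from the source conditioned on $\mathcal X\setminus B$.

#### 4.5.1 The Convex Program

Put $L=\lceil6\log^2n\rceil$ and $m=\min(|\mathcal X\setminus B|,n^2)$. Call a profile *short* if no symbol occurs more than $L$ times. There are at most $(n+1)^L$ short profiles.

Fix a short profile $\phi=(\phi_1,\dots,\phi_L)$ of a sequence of length $k$ over $\mathcal X\setminus B$, where $1\le k\le n$. Put $\phi_0=m-\sum_{j\ge1}\phi_j$. Let $\Lambda$ consist of the multiples of $n^{-2}$ in $(0,k]$, and let $\pi_\lambda$ be the Poisson law with mean $\lambda$.

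A *table* is a non-negative array $(\gamma_{\lambda j})$, indexed by $\lambda\in\Lambda$ and $0\le j\le L$. The entry $\gamma_{\lambda j}$ represents the number of symbols of rate $\lambda$ that were seen $j$ times. With $\gamma_\lambda=\sum_j\gamma_{\lambda j}$, define
$$
c(\gamma)=\sum_{\lambda,j}\gamma_{\lambda j}\,j\log\frac k\lambda,\qquad
I(\gamma)=\sum_{\lambda,j}\gamma_{\lambda j}\log\frac{\gamma_{\lambda j}}{\gamma_\lambda\pi_\lambda(j)},
$$
$$
V_\phi(u)=\min\Big\{c(\gamma):\ \sum_\lambda\gamma_{\lambda j}=\phi_j\text{ for all }j,\quad I(\gamma)\le u\Big\}.
$$
The function $I$ is convex, so $V_\phi$ is convex and non-increasing. Its finite values lie in $[0,3n\log n]$. For the empty profile we set $V_\phi=0$.

**Lemma 18 (Soundness).** *For every distribution $q$ on $\mathcal X\setminus B$ and $Y\sim q^{\otimes k}$,*
$$
\Pr\big[Y\text{ has profile }\phi\text{ and surprise less than }V_\phi(u)\big]\le15\sqrt n\,e^{-u}.
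$$

*Proof.* If the alphabet has more than $n^2$ symbols, map it to $n^2$ symbols by a random function. This never increases the surprise, and it preserves the profile of any fixed sequence with probability at least $1/2$. At the price of a factor $2$, we may thus assume that there are $m$ symbols.

Let $\lambda_x$ be the least point of $\Lambda$ that is at least $kq_x$. Then $\sum_x\lambda_x\le k+1$. So any histogram $(S_x)$ has probability at most
$$
k!\,k^{-k}e^{k+1}\prod_x\pi_{\lambda_x}(S_x)\le e^2\sqrt k\prod_x\pi_{\lambda_x}(S_x).
$$
A histogram with profile $\phi$ determines a table, whose cost $c$ is at most the surprise.

Now let the $S_x\sim\pi_{\lambda_x}$ be independent. Let $\mathcal E$ be the event that their profile is $\phi$ and their cost is less than $V_\phi(u)$. It suffices to show that $\Pr[\mathcal E]\le e^{-u}$, and we follow Csiszár [5].

Assume $\Pr[\mathcal E]>0$, and let $\bar\gamma$ be the mean table given $\mathcal E$. It has column sums $\phi_j$ and cost less than $V_\phi(u)$, so $I(\bar\gamma)>u$. Relative entropy to a product measure is superadditive and convex. Therefore
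$$
\log\frac1{\Pr[\mathcal E]}\ge\sum_x\mathrm{KL}\big(\mathrm{Law}(S_x\mid\mathcal E)\,\|\,\pi_{\lambda_x}\big)\ge I(\bar\gamma)>u.\qquad\blacksquare
$$

**Lemma 19 (Tightness).** *If $u\le t$ and $V_\phi(u)<\infty$, there is a distribution $q$ on $\mathcal X\setminus B$ such that $Y\sim q^{\otimes k}$ satisfies*
$$
\Pr\big[Y\text{ has profile }\phi\text{ and surprise at most }V_\phi(u)+o(n)\big]\ge e^{-u-O(\log^5n)} .
$$

*Proof.* Take an optimal table and multiply its nonzero rows by non-negative variables. The column sums, $c$ and $I$ are linear in these variables. An optimal vertex of the resulting linear program gives an optimal table $\gamma$ with at most $L+2$ nonzero rows.

Let $\gamma'$ be $\gamma$ with all entries rounded down. Then $c(\gamma')\le c(\gamma)$. Write
$$
I(\gamma)=\sum\gamma_{\lambda j}\log\gamma_{\lambda j}-\sum\gamma_\lambda\log\gamma_\lambda+\sum\gamma_{\lambda j}\log\frac1{\pi_\lambda(j)} .
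$$
Rounding changes the first two sums by $O(L^2\log n)$ and does not increase the third. So $I(\gamma')\le u+O(\log^5n)$.

Assign rate $\lambda$ to $\gamma'_\lambda$ symbols. Column $j$ now lacks at most $L+2$ symbols. Add that many extra symbols, each of rate $j$. This uses $m$ symbols in total.

Draw independent Poisson counts with these rates. Let $\mathcal E$ be the event that the original symbols realize the table $\gamma'$ and each extra symbol of rate $j$ occurs $j$ times. The method of types and the bound $\pi_j(j)\ge1/(3L)$ give
$$
\Pr[\mathcal E]\ge e^{-I(\gamma')}\big(3L(m+1)\big)^{-(L+1)(L+2)}\ge e^{-u-O(\log^5n)} .
$$

Let $\lambda_+$ be the total rate, and let $q$ be the rates divided by $\lambda_+$. On $\mathcal E$ the counts sum to $k$. Conditioning on this sum turns them into the histogram of $Y\sim q^{\otimes k}$, and can only increase the probability of $\mathcal E$. On $\mathcal E$ the surprise is at most
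$$
c(\gamma')+O(L^3\log n)+k\log(\lambda_+/k).
$$
Finally, $\pi_{\lambda_+}(k)\ge\Pr[\mathcal E]\ge e^{-2t}$ for large $n$. The Poisson lower tail bound then gives $k\log(\lambda_+/k)\le(\lambda_+-k)_+=O(\sqrt{nt})=o(n)$. $\blacksquare$

#### 4.5.2 Assembling the Extractor

*Proof of Theorem 4.* Let $\Delta$ be a sufficiently large constant times $\log^5n$. For a short profile $\phi$ put
$$
v_\phi=\min_\gamma\big\{c(\gamma)+n^2\,(I(\gamma)-t-\Delta)_+\big\},
$$
where $\gamma$ ranges over the tables with column sums $\phi_j$. For the empty profile put $v_\phi=0$. The objective is convex and polynomially bounded, on a product of simplices of polynomial dimension. The ellipsoid method therefore finds $v_\phi$ to within $1$ in polynomial time. By construction,
$$
\min\big(V_\phi(t+\Delta+1),\,n^2\big)\le v_\phi\le V_\phi(t+\Delta). \tag{6}
$$

Let $\hat H(Z)$ be the empirical entropy of $Z$, and let $\phi$ be the profile of $Y$. Set $\ell=n\hat H(Z)+v_\phi$ if $\phi$ is short, and $\ell=0$ otherwise.

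*Security.* Fix the pilot. The surprise of the main sample is that of $Z$ plus that of $Y$ given $Z$. The former is always at least $n\hat H(Z)$. By Lemma 18 and (6), the probability that $\phi$ is short and the latter is less than $v_\phi$ is at most
$$
15\sqrt n\,(n+1)^Le^{-t-\Delta}\le\delta/2 .
$$
So $\ell$ is a certificate. Apply Lemma 12, with pairs from the main sample, to obtain $K^*$. It remains to show that the competitor's key $K=E(\Pi\mathbf X)$ satisfies $|K|\le\ell+o(n)$ with probability $1-o(1)$.

*Typical profiles.* Call $\phi$ *plausible* if it is short and $V_\phi(t/2)<\infty$. With probability $1-o(1)$, the pilot contains every symbol with $np_x\ge2\log^2n$. The probability that any other symbol occurs more than $L$ times is at most $n(2e\log^2n/L)^L=o(1)$. By Lemma 18 with $u=t/2$, the profile of $Y$ is then plausible with probability $1-o(1)$.

For plausible $\phi$, the convexity of $V_\phi$ on $[t/2,\infty)$ and (6) give
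$$
V_\phi(t-\Delta)\le V_\phi(t+\Delta+1)+O(\Delta n\log n/t)\le v_\phi+o(n).
$$
Lemma 19 therefore supplies a distribution $q^\phi$ on $\mathcal X\setminus B$ with the following property. With probability at least $e^{-t+\Delta/2}$, its sample has profile $\phi$ and surprise at most $v_\phi+\eta n$. Here $\eta=o(1)$ does not depend on $\phi$. For the empty profile this is trivial.

*Comparison.* Under any iid source, given the histogram of $\mathbf X$, the sequence $\Pi\mathbf X$ is uniform among the sequences with the same profile. That profile is determined by $(Z,\phi)$. Write $p(z)$ for the probability of $Z=z$ under $p$. Let $g(z,\phi)$ be the probability that $E$, on a uniform sequence with this profile, returns a key longer than
$$
\log(1/p(z))+v_\phi+\eta n+t. \tag{7}
$$

Fix the pilot and a plausible $\phi$ of length $k$. Consider the iid source that equals $p$ on $B$ and $p(\mathcal X\setminus B)\,q^\phi$ outside $B$. It gives $Z$ the same law as $p$ does. The extractor $E\circ\Pi$ is $\delta$-secure, with $\Pi$ as part of its seed. Lemma 10 for this source gives
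$$
e^{-t+\Delta/2}\sum_{z\text{ with }k\text{ stars}}p(z)\,g(z,\phi)\le2e^{-t}.
$$
The same sum bounds the probability, under $p$, that $Y$ has profile $\phi$ and $|K|$ exceeds (7). Over all plausible profiles these probabilities total at most $2(n+1)^Le^{-\Delta/2}=o(1)$.

Finally, $Z$ has at most $\binom{n+n_0}{n_0}=e^{o(n)}$ possible histograms. The histogram of a sequence $z$ has probability at most $p(z)e^{n\hat H(z)}$. Hence $\log(1/p(Z))\le n\hat H(Z)+o(n)$ with probability $1-o(1)$. The quantity (7) is then at most $\ell+o(n)$, as required. $\blacksquare$

## 5 Conclusion

We have found the optimal key length for sources that come with no entropy guarantee, and shown that a weighted collision count certifies all of it. A negligible error allows up to twice the von Neumann–Elias length for iid sources, and an unbounded factor more for drifting ones.

Our results do not determine the second-order term, or the exact rate when $\log(1/\delta)$ is bounded or proportional to $n$. The analogue of Theorem 4 for blocks shorter than $n$ also remains open.
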